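\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\Proof}{\noindent\textbf{Proof:}~}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gap}{\mbox{\textsc{Gap}}}

\title{Explainable Clustering via Exemplars in High Dimensions:\\
Tight Logarithmic Hardness and a Threshold at $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering can be explained by exemplars: data points chosen so that every
point is within distance $\epsilon$ of one of them. Greedy set cover uses
$O(\log n)$ times the minimum number of exemplars. We ask how much better an
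efficient algorithm can do on Euclidean data if it may also stretch the radius
to $c\epsilon$. Assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we answer this
up to a constant factor for every fixed $c\neq\sqrt2$. For $1\le c<\sqrt2$ the
best ratio is $\Theta(\log n)$, even in $O(\log n)$ dimensions. For
$\sqrt2<c\le2$ it is $\Theta(1/(c^2-2))$. In the Hamming metric the logarithmic
bound holds for every $c<2$. These are also tight bicriteria bounds for discrete
$k$-center. The main proof combines a code that has many light words, a
three-part covering gadget and a dense model argument.
\end{abstract}

\section{Introduction}

Explainable clustering aims to give a person a short account of what each
cluster contains. Images and sentences are usually clustered in learned
embeddings, whose coordinates cannot serve as such an account. Davidson,
Livanos, Gourru, Walker, Velcin and Ravi \cite{source} therefore proposed to
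display a few instances of each cluster, called exemplars, such that every
instance is within distance $\epsilon$ of a displayed one. They proved that
finding the minimum number $N^*$ of exemplars is NP-hard in the plane. Using
greedy set cover, they obtained $O(N^*\log n)$ exemplars together with clusters
of diameter at most $2(D^*+\epsilon)$, where $D^*$ is the optimal diameter. They
also noted that an approximation scheme exists in fixed dimension.

This leaves open the case for which exemplars were proposed, namely Euclidean
data of high dimension. Greedy set cover ignores the geometry, so one may hope
to remove the factor $\log n$. Moreover, $\epsilon$ is a tuning parameter, and a
user would accept a somewhat larger radius in exchange for a much shorter
explanation. A convincing lower bound has to survive such a change.

\head{Core Idea.} We let the algorithm use radius $c\epsilon$ and compare it
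with the optimum at radius $\epsilon$. We call $c$ the \textbf{stretch}. A
Euclidean ball of radius $\epsilon$ can hold arbitrarily many points at mutual
distance $\sqrt2\,\epsilon$, but only boundedly many at any larger mutual
distance. We show that this packing fact is essentially the only help that the
geometry gives.

\head{Contributions.} The lower bounds assume
$\mathbf{NP}\not\subseteq\mathbf{BPP}$.
\begin{enumerate}
\item For every fixed stretch $c<\sqrt2$, a polynomial time algorithm needs
$\Omega(N^*\log n)$ exemplars on some Euclidean inputs (Theorem~\ref{thm:main}).
Thus the exemplar bound of \cite{source} is optimal up to a constant factor,
even if the radius may grow by $41\%$ and cluster quality is ignored. This is
our main result. To our knowledge, no logarithmic lower bound was known for any
fixed $c>1$.
\item In the Hamming metric the same bound holds for every $c<2$. At $c=2$,
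ratio $1$ is easy to achieve.
\item For $\sqrt2<c\le2$, a classical packing argument gives ratio
$c^2/(c^2-2)$ (Theorem~\ref{thm:alg}). We prove that this is optimal up to an
absolute constant (Theorem~\ref{thm:above}). In particular, a constant ratio is
possible if and only if $c>\sqrt2$.
\end{enumerate}

\head{Organization.} Section~\ref{sec:overview} describes the method and
Section~\ref{sec:defs} fixes the problems. Section~\ref{sec:results} has the
theorems and their proofs. Related work and open questions come last.

\section{Overview of Our Approach}\label{sec:overview}

Our point sets consist of \emph{targets}, which are hard to cover,
\emph{candidates}, which are the intended exemplars, and a few \emph{hubs},
which cover the unused candidates. A target is a string, and a candidate is a
string with some positions left blank.

\head{Difficulty of the Problem.} A set cover instance cannot in general be
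drawn in Euclidean space with a constant gap between covering and non-covering
distances, since such a gap bounds the VC dimension. We have to build a larger
instance that can be drawn. A ratio of order $\log n$ leaves little room for
this: the instance must have polynomial size, while candidates must cover
$n^{\Omega(1)}$ targets. Targets can also be chosen as exemplars, so most
targets of one candidate must be nearly $\sqrt2\,\epsilon$ apart.

\head{A Code with Many Light Words.} We construct a code of distance about $L$
with many sets $Z_a$ of about $L$ positions, one for each label $a$ of a Label
Cover instance. After $Z_a$ is blanked, a codeword has many completions. Every
other codeword still disagrees with it in about $L$ of the visible positions.
This gives the gap in distances.

\head{Three Kinds of Candidates.} Each target belongs to an edge $uv$ and sees
a random bit $T_a$ for each label $a$ of $u$ and a random bit $T_b$ for each
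label $b$ of $v$. A left candidate, which knows $u$ but not $v$, handles the
case $T_a=1$. A right candidate, which knows $v$ but not $u$, handles $T_b=0$. A
middle candidate handles $T_a=0$, $T_b=1$, and exists only if $(a,b)$ satisfies
the edge. Each of the three needs about $2L$ blanks, which is what the stretch
$\sqrt2$ allows.

\head{Soundness via Dense Models.} The bits are shared among targets, and the
exemplars are chosen after the bits are known. We show that one can nevertheless
compute as if the choice came first and each target then received fresh bits. If
no consistent pair of labels is chosen, $O(\ell)$ candidates per target leave a
fraction $2^{-O(\ell)}$ uncovered. The error in this computation is polynomially
small, so $\ell$ can be of order $\log n$.

\section{Definitions}\label{sec:defs}

\subsection{Basic Definitions}

Let $X$ be a set of $n$ points in Euclidean space, with the dimension part of
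the input. A set $\cE\subseteq X$ is an \textbf{exemplar set at radius} $r$ if
each point of $X$ is within distance $r$ of $\cE$. Let $N^*(r)$ be the smallest
size of such a set, and let $N^*=N^*(\epsilon)$. Coordinates and $\epsilon^2$
are rational. Logarithms have base $2$, and $[h]=\{1,\dots,h\}$. Expectations
over finite sets are uniform. The \emph{weight} of a word is its number of
nonzero positions.

We call a promise problem \textbf{hard} if 3SAT has a randomized polynomial time
reduction to it with error probability $o(1)$. A polynomial time algorithm for a
hard problem, even a randomized one, implies $\mathbf{NP}\subseteq\mathbf{BPP}$.
Inputs to reductions are assumed to be sufficiently large.

\subsection{Additional Definitions}

\head{Label Cover:} An instance is a bipartite multigraph $(U,V,E)$, an alphabet
$\Sigma$ of size $R$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling
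satisfies $e=uv$ if $\pi_e$ sends the label of $u\in U$ to that of $v\in V$. The
\emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{fact}\label{fact:lc}
(a) \cite{MR} There is a constant $c_1$ such that, for every
$\rho=\rho(n_0)\in(0,1/2]$, 3SAT formulas of size $n_0$ reduce to Label Cover
with $\mathrm{poly}(n_0/\rho)$ edges and $\log R\le\rho^{-c_1}$, in time
polynomial in $n_0/\rho$ and $R$. The value is $1$ for satisfiable formulas and
at most $\rho$ otherwise.
(b) \cite[Corollary 1.3]{DS} If an instance has value at most $\rho$, its
$j$-fold parallel repetition, with edge set $E^j$ and alphabet $\Sigma^j$, has
value at most $(4\rho)^{j/4}$.
\end{fact}

\head{Hypergraph Vertex Cover:} A vertex cover is a set of vertices that meets
every edge. For all $t\ge3$ and $\delta>0$, it is NP-hard to tell whether the
smallest cover of a $t$-uniform hypergraph has relative size at most
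$1/(t-1)+\delta$ or at least $1-\delta$ \cite{DGKR}. We need only the following
consequence.

\begin{fact}\label{fact:vc}
For each $t\ge3$, it is NP-hard to distinguish $t$-uniform hypergraphs on $m$
vertices that have a vertex cover of size at most $2m/t$ from those in which
every set of at least $m/8$ vertices contains an edge.
\end{fact}

\subsection{Main Problem Formulations}

\noindent(a) \textbf{Exemplar Selection with Stretch $c$}

\smallskip\noindent\underline{\textsf{Given:}}~ A set $X$ and a radius
$\epsilon>0$.

\smallskip\noindent\underline{\textsf{Requirement:}}~ Find an exemplar set at
radius $c\epsilon$. An algorithm has \emph{ratio} $\alpha$ if it always uses at
most $\alpha N^*(\epsilon)$ exemplars.

\medskip\noindent(b) \textbf{Clusters and Exemplars with Stretch $c$}

\smallskip\noindent\underline{\textsf{Given:}}~ A set $X$, a radius $\epsilon>0$
and an integer $k$.

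\smallskip\noindent\underline{\textsf{Requirement:}}~ Split $X$ into at most $k$
clusters and find an exemplar set at radius $c\epsilon$ within each cluster. The
total number of exemplars is compared with $N^*$. The largest cluster diameter
is compared with its minimum $D^*$ over all such splits.

\medskip\noindent(c) \textbf{The Promise Problem} $\Gap(c,\alpha)$

\smallskip\noindent\underline{\textsf{Given:}}~ A set $X$, a radius $\epsilon>0$
and a number $\beta$.

\smallskip\noindent\underline{\textsf{Question:}}~ Is $N^*(\epsilon)\le\beta$,
or is $N^*(c\epsilon)>\alpha\beta$?

\medskip
For $c=1$, problems (a) and (b) correspond to MSEC and SCCE in \cite{source}. If
$\Gap(c,\alpha)$ is hard, then ratio $\alpha$ is out of reach for (a). It is
also out of reach for (b), whatever $k$ is and however large the diameters may
be.

\section{Complexity and Algorithmic Results}\label{sec:results}

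\subsection{Logarithmic Hardness for Stretch Below $\sqrt2$}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for every fixed
$c\in[1,\sqrt2)$, the problem $\Gap\bigl(c,\ \gamma(2-c^2)^2\log n\bigr)$ is
hard. This holds for sets of $0/1$ vectors. It also holds for point sets of
dimension $O_c(\log n)$.
\end{theorem}

\noindent\textbf{Remark:} The squared distance between $0/1$ vectors is their
Hamming distance. So ratio $\Omega(\log n)$ is needed at every fixed stretch
below $2$ in the Hamming and $\ell_1$ metrics. In any metric, a maximal set of
points at mutual distance more than $2\epsilon$ has stretch $2$ and ratio $1$.

\subsection{Three Tools}

The first tool is a routine regularization of Fact~\ref{fact:lc}.

\begin{lemma}\label{lem:lc}
Fix $\theta\in(0,1)$. It is hard to distinguish value $1$ from value at most
$(\log m)^{-3}$ for Label Cover instances of the following form. The parameter
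$m$ is a fixed power of the formula size, $R\le2^{(\log m)^\theta}$, the graph
is simple, it has at most $m$ edges, and all degrees lie in $[d/2,d]$ for some
$d\le m$.
\end{lemma}

\Proof Apply Fact~\ref{fact:lc} with $\rho=(\log n_0)^{-\theta/(2c_1)}$ and
$j=\lceil40c_1/\theta\rceil$. This gives an instance with a polynomial size edge
set $E_0$, with $\log R\le(\log n_0)^\theta$, and with value $1$ or at most
$\rho'=(\log n_0)^{-4}$.

Replace each vertex $u$ by $n_0\deg u$ copies. Independently for each pair of a
copy of $u\in U$ and a copy of $v\in V$, insert at most one edge: for each
$e\in E_0$ joining $u$ and $v$, it is a copy of $e$ with probability
$1/(\deg u\deg v)$. Value $1$ is preserved. Every expected degree is $n_0$, so
with probability $1-o(1)$ all degrees lie in $[3n_0/4,3n_0/2]$. There are then
at least $\frac34n_0^2|E_0|$ edges.

Suppose the original value is at most $\rho'$, and fix a labeling of the copies.
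Its expected number of satisfied edges is $n_0^2$ times the expected number of
edges of $E_0$ satisfied when each vertex takes the label of a random copy. This
is at most $\rho'n_0^2|E_0|$. By the Chernoff bound, twice this number is
exceeded with probability at most $\exp(-\rho'n_0^2|E_0|/3)$. There are
$R^{2n_0|E_0|}$ labelings, so with probability $1-o(1)$ the new value is at most
$3\rho'$. Take $m$ to be a large enough fixed power of $n_0$. \QED

The second tool is the code. Its polynomials are of the kind that Guruswami and
Rudra \cite{GR} used to prove limits on list recovery.

\begin{lemma}\label{lem:code}
Fix a power of two $q\ge32$ and let $\theta=1/(3\log q)$. For all large $m$, one
can construct the following in time polynomial in $m$:
\begin{itemize}
\item integers $L,\Delta,K$ with $1\le\Delta\le L/(q-1)$ and
$m^{300}\le K\le m^{301}$;
\item a set $F$ of $qL\le\log m$ positions, an abelian group $\mathcal A$ of
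size at most $K$, and a subgroup $\cC\subseteq\mathcal A^F$ of size at most
$K^{q^2}$;
\item at least $2^{(\log m)^\theta}$ distinct sets $Z_s\subseteq F$ with
$L\le|Z_s|\le L+\Delta$.
\end{itemize}
Let $K_s$ be the subgroup of words of $\cC$ that vanish outside $Z_s$. Then:
\begin{enumerate}
\item[(i)] every nonzero word of $\cC$ has weight more than $L-5\Delta$;
\item[(ii)] every word of $\cC\setminus K_s$ has more than $L-6\Delta$ nonzero
positions outside $Z_s$;
\item[(iii)] at most $K^{3/2}$ words of $\cC$ have weight at most $2L-10\Delta$;
\item[(iv)] $|K_s|=K$, and there is a subgroup $W_s$ with $\cC=K_s\oplus W_s$
and $|W_s\cap K_{s'}|\ge\sqrt K$ for all $s'\ne s$.
\end{enumerate}
\end{lemma}

\Proof Let $h$ be the largest integer with $q^h\le\sqrt{\log m}$. Put
\[
F=\mathbb F_{q^h},\qquad L=q^{h-1},\qquad \Delta=1+q+\dots+q^{h-2},\qquad
M=L-5\Delta .
\]
Then $L/q\le\Delta<L/(q-1)$ and $|F|^{|F|}=m^{o(1)}$. In particular, all choices
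below can be made by exhaustive search.

\smallskip\noindent\underline{The sets.}~ Consider the polynomials
\[
s(x)=\sum_{I\subseteq\{0,\dots,h-1\}}c_I\,x^{\sum_{i\in I}q^i},
\]
where $c_I\in\mathbb F_q$ is invariant under cyclic shifts of $I$ and the
coefficient of the full set is $1$. For $\alpha\in F$ we have
$s(\alpha)^q=s(\alpha)$, so $s(\alpha)\in\mathbb F_q$. Hence, however the other
coefficients are chosen, some value of $c_\emptyset$ gives at least $|F|/q=L$
roots in $F$. This yields at least $q^{2^h/h-2}$ polynomials. Each has the form
$s=x^Ls_1+s_0$, where $s_1$ is monic of degree $\Delta$ and
$\deg s_0\le\Delta$. Let $Z_s$ be its set of roots in $F$, so
$L\le|Z_s|\le L+\Delta$.

We claim that
\begin{equation}\label{eq:meet}
|Z_s\cap Z_{s'}|\le2\Delta\qquad\text{for }s\ne s'.
\end{equation}
Common roots are roots of $s_1's-s_1s'=s_1's_0-s_1s_0'$, which has degree at
most $2\Delta$. Suppose this polynomial is zero. At each of the at least
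$qL-L-\Delta>q\Delta$ points where $s'$ is nonzero, one of the $q$ polynomials
$s_1-\lambda s_1'$ with $\lambda\in\mathbb F_q$ vanishes. One of them has more
than $\Delta$ roots and is therefore zero. Since $s_1$ and $s_1'$ are monic,
$s_1=s_1'$, and so $s=s'$. This proves \eqref{eq:meet}.

\smallskip\noindent\underline{The code over $F$.}~ For $w\in F^F$, its $j$th
\emph{moment} is $\sum_\alpha w(\alpha)\alpha^j$, with $0^0=1$. By the
Vandermonde determinant, a nonzero word whose first $j$ moments vanish has
weight more than $j$. Let $\mathcal P$ be the span of the $x^j$ with
$j\in[0,M)\cup[L,L+M)$, and let
\[
C=\Bigl\{w\in F^F:\ \sum_\alpha w(\alpha)f(\alpha)=0\ \text{ for all }
f\in\mathcal P\Bigr\}.
\]
Nonzero words of $C$ have weight more than $M$. The polynomials $x^js$ with
$0\le j<M-\Delta$ lie in $\mathcal P$. Thus, for $w\in C$, the first $M-\Delta$
moments of the word $\alpha\mapsto s(\alpha)w(\alpha)$ vanish. So $w$ is either
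zero outside $Z_s$ or has more than $M-\Delta$ nonzero positions there. These
are (i) and (ii) for $C$.

Fix a set of at most $2M$ positions. A word of $C$ supported on it is determined
by its moments with $M\le j<L$: if these vanish, so do its first $L+M$ moments.
Hence these words form a space of dimension at most $L-M=5\Delta$.

Let $C_s$ be the space of words of $C$ supported on $Z_s$. As $|Z_s|\le2M$, we
have $\dim C_s\le5\Delta$. The restriction of $\mathcal P$ to $Z_s$ kills the
$M-\Delta$ independent polynomials $x^js$, so it has rank at most $M+\Delta$.
Therefore $\dim C_s\ge L-M-\Delta=4\Delta$. Keep only the polynomials $s$ for
which $\dim C_s$ takes its most frequent value $\kappa\in[4\Delta,5\Delta]$.
Since $2^h\ge\frac12(\log m)^{1/(2\log q)}$, at least
$q^{2^h/h-2}/(\Delta+1)\ge2^{(\log m)^\theta}$ remain.

\smallskip\noindent\underline{Interleaving.}~ Let $\tau$ be least with
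$K:=|F|^{\kappa\tau}\ge m^{300}$. Then $K\le m^{301}$ and $\tau\ge q^2$. Put
$\mathcal A=F^\tau$ and $\cC=C^\tau$, viewed as a set of words over
$\mathcal A$. Then $|\cC|\le|F|^{qL\tau}\le K^{q^2}$, and $K_s=C_s^\tau$ has
size $K$. Parts (i) and (ii) are inherited from $C$. Summing over supports, the
number of words in (iii) is at most
\[
2^{qL}|F|^{5\Delta\tau}\le|F|^{6\Delta\tau}\le K^{3/2}.
\]
For (iv), choose $\kappa$ positions $I\subseteq Z_s$ such that restriction from
$C_s$ to $F^I$ is bijective. Let $W_s$ consist of the words of $\cC$ that vanish
on $I$. It is a complement of $K_s$. By \eqref{eq:meet}, vanishing on $I$
imposes at most $2\Delta\le\kappa/2$ linear conditions on $C_{s'}$. Hence
$|W_s\cap K_{s'}|\ge\sqrt K$. \QED

The third tool says that a function on a random subset behaves like the
restriction of a function that is independent of the subset. It is a dense model
theorem in the sense of Green and Tao \cite{GT}, and we use the duality proof of
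\cite{Gowers,RTTV}. We need the dependence on the error to be polynomial.

\begin{lemma}\label{lem:model}
There is an absolute constant $c_0$ with the following property. Let
$\mathcal F$ be a nonempty family of at most $2^\sigma$ subsets of a finite set
$\cN$, where $\sigma\ge1$. Let $R\le2^\sigma$, $\eta\in(0,1)$ and
$|\cN|\ge c_0\sigma/\eta^4$. Let $T\subseteq\cN$ contain each element
independently with probability $\lambda$. With probability at least
$1-\exp(-\eta^2|\cN|/16)$, for every $r\le R$, every $f:\cN\to\{0,\dots,r\}$ has
a \emph{model} $f^*:\cN\to\{0,\dots,r\}$ such that
\[
\Bigl|\E_{\nu\in\cN}\bigl[\bigl(\one[\nu\in T,\,f(\nu)=y]
-\lambda\,\one[f^*(\nu)=y]\bigr)\psi(\nu)\bigr]\Bigr|\le\eta
\]
for every $y$ and every convex combination $\psi$ of indicators of sets in
$\mathcal F$.
\end{lemma}

\Proof For a given $r$, an \emph{atom} is a function
$(\nu,y')\mapsto\pm\one[\nu\in S,\,y'=y]$ on $\cN\times\{0,\dots,r\}$, where
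$S\in\mathcal F$ and $y\le r$. There are at most $2^{4\sigma}$ atoms. For a
convex combination $\Psi$ of atoms, put $\widehat\Psi(\nu)=\max_y\Psi(\nu,y)$.

Let $j=\lceil16/\eta^2\rceil$. For a fixed average $\Psi'$ of $j$ atoms,
Hoeffding's inequality gives
\begin{equation}\label{eq:avg}
\E[(\one_T-\lambda)\widehat{\Psi'}]\le\eta/4
\end{equation}
except with probability $\exp(-\eta^2|\cN|/8)$. There are at most
$(R+1)2^{4\sigma j}$ choices of $r$ and $\Psi'$. For large $c_0$, all of them
satisfy \eqref{eq:avg} with the probability stated. Assume that they do.

Let $\Psi$ be any convex combination of atoms, and let $\Psi'$ be the average of
$j$ atoms sampled independently from it. At each $\nu$, an atom is a vector of
Euclidean norm at most $1$. So $\sum_y(\Psi-\Psi')^2(\nu,y)$ has expectation at
most $1/j$. Hence some $\Psi'$ has
$\E|\widehat\Psi-\widehat{\Psi'}|\le\eta/4$. For every $f$ we conclude that
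\[
\E[\one_T(\nu)\Psi(\nu,f(\nu))]\le\E[\one_T\widehat\Psi]
\le\lambda\,\E_\nu\max_y\Psi(\nu,y)+\eta/2 .
\]
By the minimax theorem, there are distributions $\mu_\nu$ on $\{0,\dots,r\}$
such that, for all atoms $\Psi$ at once,
\[
\E[\one_T(\nu)\Psi(\nu,f(\nu))]
\le\lambda\,\E_\nu\E_{y\sim\mu_\nu}\Psi(\nu,y)+\eta/2 .
\]
Sample the values $f^*(\nu)\sim\mu_\nu$ independently. By Hoeffding's inequality
and a union bound over the atoms, some outcome changes every right side by at
most $\eta/2$. Atoms come with both signs, so this $f^*$ is a model. \QED

\subsection{The Reduction}

Fix $c\in[1,\sqrt2)$, and let $q$ be the least power of two with
$q\ge32/(2-c^2)$. Take an instance from Lemma~\ref{lem:lc} with
$\theta=1/(3\log q)$, and take the code from Lemma~\ref{lem:code}. Assign a
different set $Z_a$ to each label $a\in\Sigma$. Let $J=[\lfloor K/d\rfloor]$, so
that $K/2\le d|J|\le K$.

\head{Targets.} For each edge $uv$, all $z,z'\in J$ and all $\xi,\zeta\in\cC$,
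there is a target
\[
\bigl((u,z),\ \xi,\ \zeta,\ (v,z')\bigr).
\]
It is a string with four blocks. The outer blocks consist of the symbols $(u,z)$
and $(v,z')$, each repeated $L$ times. Let $\Omega$ be the set of targets and
let $\beta_0=|\Omega|/K^2$.

\head{Candidates and Hubs.} Write $\xi^a$ for $\xi$ with the positions in $Z_a$
left blank. Given $a$, this string carries the same information as the coset
$\xi+K_a$. For each $a$ and each pair $(z,\xi^a)$, choose an independent uniform
bit $T_a(z,\xi^a)$. Write $*$ for a blank block. For each target and all
$a,b\in\Sigma$, include the following strings, without repetitions.
\[
\begin{array}{lll}
\text{left candidate:}&((u,z),\ \xi^a,\ \zeta,\ *)
 &\text{if }T_a(z,\xi^a)=1;\\[2pt]
\text{middle candidate:}&((u,z),\ \xi^a,\ \zeta^b,\ (v,z'))
 &\text{if }b=\pi_{uv}(a),\ T_a(z,\xi^a)=0,\ T_b(z',\zeta^b)=1;\\[2pt]
\text{right candidate:}&(*,\ \xi,\ \zeta^b,\ (v,z'))
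 &\text{if }T_b(z',\zeta^b)=0;\\[2pt]
\text{hub:}&(*,\ \xi^a,\ \zeta^b,\ *)&\text{always.}
\end{array}
\]
A candidate \emph{matches} a target if they agree at all non-blank positions. A
middle candidate matches $K^2$ targets. A left candidate matches
$K|J|\deg u$ targets, and a right candidate matches $K|J|\deg v$. Thus
\begin{equation}\label{eq:size}
\text{every candidate matches between }K^2/4\text{ and }K^2\text{ targets.}
\end{equation}

\head{The Point Set.} Encode each position separately, sending different symbols
to different standard unit vectors and a blank to the zero vector. Let $X$ be
the set of encodings of all targets, candidates and hubs. Two different symbols
contribute $2$ to a squared distance, and a symbol against a blank contributes
$1$. Both $n=|X|$ and the dimension are $m^{O(q^2)}$, with an absolute constant
in the exponent. Set $\epsilon^2=2L+2\Delta$. Since $\Delta\le L/(q-1)$,
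\[
4L-20\Delta\ \ge\ (2-12/q)\,\epsilon^2\ >\ c^2\epsilon^2 .
\]

\begin{lemma}\label{lem:geom}
(i) A candidate is within $\epsilon$ of the targets it matches and farther than
$c\epsilon$ from all other targets.
(ii) Every candidate is within $\epsilon$ of a hub, and every hub is farther
than $c\epsilon$ from all targets.
(iii) At most $4K^{3/2}$ targets are within $c\epsilon$ of a given target.
\end{lemma}

\Proof A candidate has between $2L$ and $2L+2\Delta$ blanks. If it does not
match a target, then by Lemma~\ref{lem:code}(ii) they disagree in at least
$L-6\Delta$ non-blank positions. The squared distance is then at least
$4L-12\Delta$. This proves (i).

A candidate becomes a hub when at most $2L+\Delta$ further positions are
blanked. A hub has at least $4L$ blanks. This proves (ii).

By Lemma~\ref{lem:code}(i), each block in which two targets differ contributes
at least $2L-10\Delta$ to their squared distance. So targets within $c\epsilon$
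differ in at most one block. There are at most $d|J|\le K$ choices for an outer
block. In an inner block the difference has weight less than $2L-10\Delta$,
which leaves at most $K^{3/2}$ choices by Lemma~\ref{lem:code}(iii). This proves
(iii). \QED

We now state the only property of the random bits that we use. An
\emph{$a$-test} is a function on $J\times\cC$ of the form
\[
\psi(z,\xi)=\psi_0(\xi)\prod_{a'\in\Sigma\setminus\{a\}}\psi_{a'}(z,\xi^{a'}),
\]
where all factors take values in $[0,1]$. Put $\eta=m^{-34}$.

\begin{lemma}\label{lem:tests}
With probability $1-o(1)$ the following holds for all $a\in\Sigma$,
$i\in\{0,1\}$ and $r\le R$. Every function $f(z,\xi^a)$ with values in
$\{0,\dots,r\}$ has an \emph{$i$-model} $f^*(z,\xi^a)$ with values in
$\{0,\dots,r\}$ such that, for every $y$ and every $a$-test $\psi$,
\begin{equation}\label{eq:model}
\Bigl|\E_{z,\xi}\bigl[\bigl(\one[T_a=i,\,f=y]
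-\tfrac12\one[f^*=y]\bigr)\psi\bigr]\Bigr|\le\eta .
\end{equation}
\end{lemma}

\Proof Let $\cN=J\times(\cC/K_a)$, so $|\cN|=|J||W_a|$. In \eqref{eq:model} we
may replace $\psi$ by its average over each coset of $K_a$. For $w\in K_a$, the
set $w+W_a$ meets each such coset exactly once. So the restriction $\psi_w$ of
$\psi$ to $J\times(w+W_a)$ can be viewed as a function on $\cN$, and the coset
average of $\psi$ is $\E_w\psi_w$. Round each factor of $\psi$ to $0/1$ values
at its own independent uniform threshold. This shows that the coset average is a
convex combination of functions $\psi_w$ that come from tests with $0/1$
factors. Let $\mathcal F$ be the family of their supports.

Such a $\psi_w$ is determined by $w$, by $|W_a|$ values of $\psi_0$, and by the
values of each $\psi_{a'}$ on the cosets of $K_{a'}$ that meet $w+W_a$. By
Lemma~\ref{lem:code}(iv), there are at most $|W_a|/\sqrt K$ such cosets. As
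$R\le m$ and $|J|\ge m^{299}/2$,
\[
\log|\mathcal F|\le\log K+|W_a|+R|J||W_a|/\sqrt K\le2m^{-149}|\cN| .
\]
Since $\eta^{-4}=m^{136}$, Lemma~\ref{lem:model} applies with
$\sigma=2m^{-149}|\cN|$ and $\lambda=1/2$. Take a union bound over $a$ and $i$.
\QED

The conclusion covers all functions and all tests, including those that depend
on the bits. Assume from now on that it holds. Fix one $i$-model for each
function, using the least possible $r$. In particular, the zero function has the
zero model. Taking $\psi=1$ in \eqref{eq:model} gives
\begin{equation}\label{eq:mass}
\E f^*\le2\,\E f+R(R+1)\eta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\ell=\log m$. We show that value $1$ implies $N^*(\epsilon)\le10\beta_0$,
and that value at most $\ell^{-3}$ implies $N^*(c\epsilon)>\ell\beta_0$.

\head{Completeness.} Fix a labeling that satisfies all edges. Choose every
candidate whose labels are those given to its vertices. Consider a target on an
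edge $uv$ with labels $a$ and $b=\pi_{uv}(a)$. It is matched by a chosen left
candidate if $T_a(z,\xi^a)=1$, by a chosen right candidate if
$T_b(z',\zeta^b)=0$, and by a chosen middle candidate otherwise. Chosen
candidates of the same kind match disjoint sets of targets. So there are at most
$4\beta_0$ left, $\beta_0$ middle and $4\beta_0$ right ones. Add all the hubs,
whose number is $R^2|\cC|^2/K^2\le\beta_0$. By Lemma~\ref{lem:geom}, the result
is an exemplar set at radius $\epsilon$.

\head{Soundness.} Suppose the value is at most $\ell^{-3}$, and let
$\cE\subseteq X$ have size at most $\ell\beta_0$. Define $0/1$ functions on
targets as follows. Let $P_a$ indicate that the target is matched by a left
candidate in $\cE$ with label $a$. Define $G_a$ in the same way for middle
candidates with first label $a$, and $Q_b$ for right candidates with label $b$.
By \eqref{eq:size}, for a uniform target,
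\begin{equation}\label{eq:load}
\E\Bigl[\sum_aP_a+\sum_aG_a+\sum_bQ_b\Bigr]\le\ell .
\end{equation}
We have $P_aG_a=0$, because these candidates need opposite values of $T_a$. So
the fraction of targets matched by no candidate in $\cE$ is
\[
\Phi=\E\Bigl[\prod_a(1-P_a-G_a)\prod_b(1-Q_b)\Bigr].
\]
We prove that $\Phi\ge m^{-31}$.

\smallskip\noindent\underline{Step 1: The bits on the left.}~ Fix $uv$, $z'$ and
$\zeta$. Then $P_a$ and $G_a$ are functions of $(z,\xi^a)$, supported on $T_a=1$
and on $T_a=0$ respectively. Let $P_a^*$ be the $1$-model of $P_a$ and let
$G_a^*$ be the $0$-model of $G_a$. Since we fixed one model for each function:
\begin{itemize}
\item $P_a^*$ does not depend on $(v,z')$;
\item with $b=\pi_{uv}(a)$, the function $G_a^*$ depends on $\zeta$ only through
$\zeta^b$, and it is zero when $T_b(z',\zeta^b)=0$.
\end{itemize}
Replace $1-P_a-G_a$ by $1-P_a^*/2-G_a^*/2$, one label at a time. Both
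expressions are functions of $(z,\xi^a)$ with values in $[0,1]$, and
$\prod_b(1-Q_b)$ depends only on $\xi$. So at each replacement the product of
the other factors is an $a$-test, and \eqref{eq:model} with $y=1$ bounds the
change by $2\eta$. Averaging over the fixed variables gives
\begin{equation}\label{eq:step1}
\Phi\ge\E\Bigl[\prod_a\bigl(1-\tfrac12P_a^*-\tfrac12G_a^*\bigr)
\prod_b(1-Q_b)\Bigr]-2R\eta .
\end{equation}

\smallskip\noindent\underline{Step 2: The bits on the right.}~ Put
\[
p_b=\sum_{a:\,\pi_{uv}(a)=b}P_a^*,\qquad g_b=\sum_{a:\,\pi_{uv}(a)=b}G_a^* .
\]
For a set $\Lambda\subseteq\Sigma$, define
\[
\varphi_b=2^{-p_b}\,\one[b\in\Lambda\text{ or }p_b=0],\qquad
\chi_b(y)=2^{-y}\,\one[b\notin\Lambda\text{ or }y=0].
\]
The product over $a$ in \eqref{eq:step1} is at least
$\prod_b\varphi_b\chi_b(g_b)$. Indeed, if the latter is nonzero, then $p_bg_b=0$
for all $b$. In that case no $a$ has $P_a^*=G_a^*=1$, and the two products are
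equal.

Now fix $uv$, $z$ and $\xi$. Then $g_b$ and $Q_b$ are functions of
$(z',\zeta^b)$, supported on $T_b=1$ and on $T_b=0$ respectively. Let $g_b^*$ be
the $1$-model of $g_b$ and let $Q_b^*$ be the $0$-model of $Q_b$. Neither
depends on $\Lambda$, and $Q_b^*$ does not depend on $(u,z)$. Since
$\chi_b(0)=1$,
\[
\chi_b(g_b)(1-Q_b)=\sum_{y=0}^R\chi_b(y)\,\one[T_b=1,\,g_b=y]
+\one[T_b=0,\,Q_b=0].
\]
Replace this factor by $\frac12\chi_b(g_b^*)+\frac12(1-Q_b^*)$, one label at a
time. Both expressions are functions of $(z',\zeta^b)$ with values in $[0,1]$,
and $\prod_b\varphi_b$ depends only on $\zeta$. So the other factors form a
$b$-test in the variables $(z',\zeta)$, and each replacement changes the
expectation by at most $(R+2)\eta$. Average over the fixed variables and over a
uniformly random $\Lambda$. We obtain
\begin{equation}\label{eq:step2}
\Phi\ge\E\Bigl[\prod_bY_b\Bigr]-5R^2\eta,\qquad\text{where}\quad
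Y_b=\E_\Lambda\Bigl[\varphi_b\cdot\frac{\chi_b(g_b^*)+1-Q_b^*}{2}\Bigr]\ge0 .
\end{equation}
Here we used that the factor of $b$ depends on $\Lambda$ only through the event
$b\in\Lambda$.

\smallskip\noindent\underline{Step 3: Decoding a labeling.}~ Put
$w_b=p_b+g_b^*+Q_b^*$ and $w=\sum_bw_b$. By \eqref{eq:mass} and \eqref{eq:load},
$\E w\le4\ell+O(R^3\eta)\le5\ell$. So at least half of the targets have
$w\le10\ell$. Call such a target \emph{consistent} if some $b$ has $p_b\ge1$ and
$Q_b^*=1$, and call it \emph{good} otherwise.

Fix $z,z',\xi,\zeta$. The list $\{a:P_a^*=1\}$ then depends only on $u$, and the
list $\{b:Q_b^*=1\}$ depends only on $v$. Give each vertex a random label from
its list, or any label if the list is empty. For a consistent target both lists
have size at most $10\ell$, so its edge is satisfied with probability at least
$(10\ell)^{-2}$. Hence at most a fraction $100\ell^2\cdot\ell^{-3}\le1/4$ of all
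targets are consistent. At least a quarter are good.

\smallskip\noindent\underline{Step 4: Counting uncovered targets.}~ For a good
target we have $Y_b\ge8^{-w_b}$ for every $b$. There are three cases.
\begin{itemize}
\item If $w_b=0$, then $Y_b=1$.
\item If $p_b\ge1$, then $Q_b^*=0$, and the event $b\in\Lambda$ gives
$Y_b\ge2^{-p_b}/4$.
\item If $p_b=0$ and $w_b\ge1$, the event $b\notin\Lambda$ gives
$Y_b\ge2^{-g_b^*}/4$.
\end{itemize}
Therefore \eqref{eq:step2} yields
\[
\Phi\ge\tfrac14\,8^{-10\ell}-5R^2\eta\ge\tfrac14m^{-30}-5m^{-32}\ge m^{-31}.
\]
By Lemma~\ref{lem:geom}, an unmatched target can be covered at radius
$c\epsilon$ only by a target in $\cE$. Those cover at most
$4K^{3/2}\ell\beta_0\le4\ell m^{-150}|\Omega|$ targets, which is less than
$\Phi|\Omega|$. So $\cE$ is not an exemplar set at radius $c\epsilon$.

\head{The Ratio and the Dimension.} With $\beta=10\beta_0$, the gap is
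$\ell/10$. Since $\log n=O(q^2\ell)$ and $q\le64/(2-c^2)$, this is at least an
absolute constant times $(2-c^2)^2\log n$. For the last claim of the theorem,
run the reduction with the larger stretch $c'$ given by $2-c'^2=(2-c^2)/2$. Then
apply a Johnson--Lindenstrauss projection \cite{JL} to $O_c(\log n)$ dimensions
that preserves all distances in $X$ up to a distortion smaller than $c'/c$, and
rescale $\epsilon$. This costs a factor $4$ in $\gamma$. \QED

\subsection{An Approximation Algorithm for Stretch Above $\sqrt2$}

\head{Overview of the algorithm.} We keep the clustering steps of \cite{source}
and change the selection of exemplars.
\begin{enumerate}
\item Split $X$ into $k$ blocks of diameter at most $2D^*$ by Gonzalez's
algorithm \cite{Gon}.
\item Scan $X$, and add a point to $\cE$ if it is farther than $c\epsilon$ from
all points added so far.
\item Leave each exemplar in its block. Move every other point to the block of
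an exemplar within distance $c\epsilon$.
\end{enumerate}
The analysis is the classical packing bound of Rankin \cite{Rankin}. We include
it because Theorem~\ref{thm:above} shows it to be tight.

\begin{theorem}\label{thm:alg}
For $c>\sqrt2$, the algorithm uses fewer than $\frac{c^2}{c^2-2}N^*$ exemplars.
Each point has an exemplar within $c\epsilon$ in its own cluster, and each
cluster has diameter at most $2(D^*+c\epsilon)$.
\end{theorem}

\Proof Suppose a ball of radius $\epsilon$ about a point $o$ contains exemplars
$x_1,\dots,x_j$ with $j\ge2$. Then
\[
\binom j2c^2\epsilon^2<\sum_{i<i'}\|x_i-x_{i'}\|^2
\le j\sum_i\|x_i-o\|^2\le j^2\epsilon^2 .
\]
Thus $j<c^2/(c^2-2)$, which also holds for $j\le1$. As $N^*$ such balls cover
$X$, the bound on $|\cE|$ follows. Each point of a cluster is within $c\epsilon$
of an exemplar in the corresponding block, so the triangle inequality gives the
diameter bound. \QED

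\noindent\textbf{Running time:} The three steps use $O(n^2)$ distance
computations.

\subsection{A Matching Lower Bound for Stretch Above $\sqrt2$}

\begin{theorem}\label{thm:above}
For every integer $B\ge2$ and every $c\ge1$ with $c^2<2+\frac{2}{3B}$, the
problem $\Gap(c,B/6)$ is hard. Consequently, unless
$\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial time algorithm has a constant
ratio at stretch $\sqrt2$, or ratio $\frac1{18(c^2-2)}$ at a fixed stretch
$c\in(\sqrt2,2]$.
\end{theorem}

\Proof The first claim has content only for $B\ge6$, since otherwise the two
cases of the gap problem may overlap, but the construction works for all
$B\ge2$. Put $t=\max(B,3)$ and $h=8t$. Take a hypergraph on $m$ vertices from
Fact~\ref{fact:vc}, and let
\[
p=\frac1{50h^{t+2}m^t},\qquad\lambda=\frac pm,\qquad
\eta=\frac{\lambda^t}{20h(m+1)^h}.
\]
Let $H$ be a large enough polynomial in $m$.

\smallskip\noindent\underline{A labeled grid.}~ Consider the axis-parallel lines
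of the grid $[H]^h$. Independently, each line receives each vertex as its label
with probability $\lambda$, and it is unlabeled with probability $1-p$. A grid
point is \emph{valid} if exactly $t$ of its $h$ lines are labeled and their
labels form an edge. Let $S=hpH^{h-1}$ be the expected number of labeled lines.
With probability $1-o(1)$, the following three statements hold.
\begin{enumerate}
\item[(a)] Each vertex labels at most $\frac54S/m$ lines.
\item[(b)] Each unlabeled line has at most $2(hp)^tH$ valid points.
\item[(c)] For each direction $i$, the conclusion of Lemma~\ref{lem:model} holds
with $R=1$ when $\cN$ is the set of lines in direction $i$ and $T$ is the set of
those with a given label. It also holds, with density $1-p$, when $T$ is the set
of unlabeled ones. Here the expectation is over grid points, and $\psi$ is any
product over $i'\ne i$ of $[0,1]$-valued functions of the line in direction
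$i'$.
\end{enumerate}
Statements (a) and (b) are Chernoff bounds. For (b), each point of a line has at
least $t$ other labeled lines with probability at most $(hp)^t$, independently
of the other points of that line. For (c), round the factors of $\psi$ as in
Lemma~\ref{lem:tests} and fix coordinate $i$. The resulting function on $\cN$ is
described by at most $\sigma=hH^{h-2}$ bits, while $|\cN|=H^{h-1}$. So
Lemma~\ref{lem:model} applies once $H\ge c_0h/\eta^4$.

\smallskip\noindent\underline{The point set.}~ Take a regular simplex
$u_0,\dots,u_B$ with $\|u_j\|^2=1/3$ and pairwise inner products $-1/(3B)$. Take
orthogonal vectors $e_{j,y}$ of squared length $2/3$, for $j\in[B]$ and
$y\in[H]$. (After scaling by $\sqrt{3B(B+1)}$, all of these can be given integer
coordinates.) Encode the symbol $(j,y)$ as $(u_j,e_{j,y})$, and call $j$ its
\emph{color}. Symbols have length $1$. Put $\omega=2+2/(3B)$, so
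$c^2<\omega\le7/3$. Two different symbols have squared distance $4/3$ if their
colors agree and $\omega$ otherwise. The points of $X$ have $h$ blocks.
\begin{itemize}
\item A target encodes a color vector in $[B]^h$ together with a valid grid
point.
\item A candidate encodes a labeled line, say in direction $i$, together with
colors for the other $h-1$ coordinates. Its block $i$ is zero.
\item A hub arises from such a candidate by putting $(u_0,0)$ in block $i$ and
replacing the cyclically next block $(u_j,e_{j,y})$ by $(u_j,0)$.
\end{itemize}
Let $\epsilon=1$. A candidate is at distance $1$ from its hub and from each
target that agrees with it outside block $i$. Its squared distance to any other
target is at least $7/3$. The squared distance from a hub to any target is at
least $\|u_0-u_1\|^2+\frac23+\frac23=\omega$. Two targets at squared distance
below $\omega$ have the same color vector and lie on a common line.

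\smallskip\noindent\underline{Completeness.}~ Given a vertex cover of size at
most $2m/t$, choose the candidates whose lines have labels in the cover. By (a),
there are at most $\frac52B^{h-1}S/t$ of them. Add all hubs, of which there are
at most $hB^{h-1}H^{h-2}\le\frac12B^{h-1}S/t$. Thus
$N^*(\epsilon)\le\beta:=3B^{h-1}S/t$.

\smallskip\noindent\underline{Soundness.}~ Suppose every set of at least $m/8$
vertices contains an edge, and let $|\cE|\le B\beta/6=B^hS/(2t)$. Think of one
copy of the grid for each color vector. A candidate in $\cE$ \emph{marks} its
line in the $B\le t$ copies that agree with its colors. A target in $\cE$ marks
its $t$ labeled lines in its own copy. Some copy receives at most $S/2$ marks,
counted with multiplicity, and so it also contains at most $S$ targets of $\cE$.
We work in this copy. A target in it can be covered at radius $c\epsilon$ only
if it lies on a marked line or shares an unlabeled line with a target of $\cE$.
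By (b), the second case accounts for at most
\[
S\cdot h\cdot2(hp)^tH=\lambda^tH^h/25
\]
targets. It remains to find $\lambda^tH^h/20$ valid points on no marked line.

Let $f_i$ indicate the marked lines in direction $i$, and let $f_{i,v}^*$ be its
model for the label $v$. For a grid point, let $A_i$ be the set of vertices $v$
for which $f_{i,v}^*$ equals $1$ on its line in direction $i$. By (c) with
$\psi=1$,
\[
\lambda\,\E\sum_i|A_i|\le hp/2+hm\eta,\qquad\text{so}\qquad
\E\sum_i|A_i|\le0.6\,hm .
\]
Hence at least a fifth of the grid points have $\sum_i|A_i|\le3hm/4$. At such a
point, at least $hm/4$ pairs $(i,v)$ have $v\notin A_i$. Vertices that occur in
fewer than $t$ of these pairs account for at most $tm=hm/8$ of them. So at least
$m/8$ vertices occur in $t$ or more, and they contain an edge
$\{v_1,\dots,v_t\}$. We can then greedily choose distinct directions
$i_1,\dots,i_t$ with $v_j\notin A_{i_j}$.

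The fraction of grid points that are valid and on no marked line is a sum over
the at most $(m+1)^h$ label patterns that make a point valid. Each term is the
expectation of a product of $h$ indicators, one for each direction. Use (c) to
replace them one at a time. The indicator that line $i$ has label $v$ and is
unmarked becomes $\lambda\,\one[v\notin A_i]$. The indicator that it is
unlabeled becomes $1-p$, by the case $r=0$. The total error is at most
$h(m+1)^h\eta=\lambda^t/20$. By the previous paragraph, the new sum is at least
$\frac15\lambda^t(1-p)^h\ge\lambda^t/10$. So the fraction is at least
$\lambda^t/20$, as required.

\smallskip\noindent\underline{The consequences.}~ For $c=\sqrt2$, let $B$ be
arbitrarily large. For $c>\sqrt2$, a ratio below $1$ fails on a single point, so
assume $1/(c^2-2)\ge18$. Let $B$ be the largest integer below $2/(3(c^2-2))$.
Then $B\ge6$ and $B/6\ge1/(18(c^2-2))$. \QED

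\section{Related Work}

\noindent\textbf{Explanation and Clustering.} The exemplar model is due to
Davidson et al.\ \cite{source}. Their hardness proof is planar. Because of the
approximation scheme in fixed dimension, no planar construction can give a ratio
bounded away from $1$. A separate line of work explains clusters by decision
trees \cite{DFMR}, which requires interpretable coordinates.

\head{Set Cover and $k$-Center.} Logarithmic hardness of set cover is due to
Lund and Yannakakis \cite{LY}, with the sharp constant in \cite{Feige,DS}. In
general metrics it applies at every stretch below $2$, by using only the
distances $1$ and $2$. Our three kinds of candidates are a variant of the
partition systems of \cite{LY}. Feder and Greene \cite{FG} proved that the
radius in Euclidean $k$-center is hard to approximate within about $1.82$. Their
instances are planar, and their result does not allow extra centers.

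\head{Comparison to Hardness Results for $\ell_p$ Clustering.} Cohen-Addad and
Karthik \cite{CK} embedded covering problems into $\ell_p$ with the help of
codes. With Lee \cite{CKL}, they proposed the Johnson Coverage Hypothesis, and
they pointed out that embeddable instances have bounded VC dimension and call
for a large blow-up. Guruswami and Sandeep \cite{GS} studied the corresponding
minimization problem. In Johnson systems of fixed uniformity, each element lies
in boundedly many sets, so only constant gaps can arise. The grid in
Theorem~\ref{thm:above} is a partite system of this type. Theorem~\ref{thm:main}
replaces it by the code of Lemma~\ref{lem:code}, which provides more than
polylogarithmically many directions at polynomial size.

\head{Sources of the Techniques.} Codes with many words in a small ball were
used for hardness by Dumer, Micciancio and Sudan \cite{DMS}, and for Euclidean
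problems by Karthik and Manurangsi \cite{KM}. The subfield-valued polynomials
come from \cite{GR}. Dense models come from \cite{GT,Gowers,RTTV}, and Conlon
and Gowers \cite{CG} applied them to random sets. Random subsets of grids give
lower bounds on $\varepsilon$-nets for lines \cite{BS}, and Hoshen and Samotij
\cite{HS} recently proved the tight bound for that problem. A recent reduction
from hypergraph vertex cover rules out constant ratios for hitting lines by
points \cite{lines}. These results on lines concern exact incidence and involve
no gap in distances.

\section{Future Work and Conclusions}

For Euclidean data of high dimension, we have determined the best achievable
number of exemplars up to a constant factor at every fixed stretch other than
$\sqrt2$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Greedy set cover is
optimal below this threshold, and a maximal separated set is optimal above it.
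Better worst-case guarantees for learned embeddings must therefore use more than
the fact that they are Euclidean.

Three questions remain. At stretch exactly $\sqrt2$ we exclude every constant
ratio but do not determine the order of growth. Our reductions are randomized,
and explicit bits satisfying Lemma~\ref{lem:tests} are the main obstacle to
assuming only $\mathbf P\ne\mathbf{NP}$ in Theorem~\ref{thm:main}. Finally, our
exemplars are data points, and we do not determine the threshold when synthetic
prototypes anywhere in the space are allowed.

\end{document}
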